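# Primal and Dual Sparsity in Max-Margin Learning: A Deterministic Barrier and a Randomized Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

A max-margin predictor is primal sparse if it uses few features, and dual sparse if it rests on few support vectors. On large-margin data, either property can be obtained at logarithmic size. We study whether any learning rule can guarantee both. Here a support set is a set of examples that contains all training errors, such that deleting any other example changes neither the predictor nor the set. Our results are as follows.

1. A deterministic rule with at most $s$ support vectors extends uniquely from samples of size at most $3s$ to samples of every size. Hence the optimal size of a stable compression scheme on samples of up to $N$ examples is either bounded or always greater than $N/3$.
2. On up to $N$ binary examples with $K$ features and $L_1$-margin $\gamma$, every deterministic linear learner has, in the worst case, more than $N/3$ support vectors or more than $(1-\gamma)K-1$ nonzero weights.
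3. Suppose $r$ features attain the margin, with $r$ and $\gamma$ fixed. The optimal worst-case number of support vectors of a deterministic learner with $t\ge r$ nonzero weights is $\min\{N,(K/t)^{\lfloor(1-\gamma)r\rfloor+1}\}$, up to a factor $O(\log 2t)$.
4. If only the predictor has to survive deletions, the second result holds with $\sqrt N-2$ in place of $N/3$.
5. Randomness removes the conflict. With high probability, a sampled maximum entropy discrimination Markov network attains margin $\gamma/2$ using $O(\gamma^{-2}\log K)$ support vectors and $O(\gamma^{-2}\log(N|\mathcal Y|))$ features, where $\mathcal Y$ is the output space.

## 1 Introduction

Max-margin models for classification and structured prediction (Taskar et al., 2003; Tsochantaridis et al., 2004) can be economical in two ways. A *dual sparse* model rests on a few support vectors. The other examples can be discarded without affecting it, which also bounds its leave-one-out error. A *primal sparse* model uses a few features, so it is cheap to evaluate and easy to inspect.

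Zhu and Xing (2009) introduced maximum entropy discrimination Markov networks (MaxEnDNet) with the combination of these properties as a main goal. They obtain dual sparsity from complementary slackness and primal shrinkage from a Laplace prior. Their analysis bounds neither the number of support vectors nor the number of significant weights. It leaves open whether some prior, or some other learning principle, keeps both numbers small.

Known results make this plausible. On large-margin data, multiplicative updates need only logarithmically many support vectors, and boosting needs only logarithmically many features. The margin program even has approximate primal and dual solutions that are both of logarithmic size (Althöfer, 1994; Lipton and Young, 1994).

In this paper, we show that no deterministic learner can combine the two guarantees, and that a randomized learner can. The table gives worst-case sizes for $N$ binary examples, $K$ features and margin $\gamma$.

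| Learner | Support vectors | Nonzero weights |
|---|---|---|
| Winnow (known) | $O(\gamma^{-2}\log K)$ | $K$ |
| Boosting (known) | $N$ | $O(\gamma^{-2}\log N)$ |
| Any deterministic rule (Theorem 6) | if at most $N/3$, | then more than $(1-\gamma)K-1$ |
| Sampled MaxEnDNet (Theorem 9) | $O(\gamma^{-2}\log K)$ | $O(\gamma^{-2}\log N)$ |

The lower bound assumes nothing about convexity, priors or running time. It also excludes approximate primal sparsity of the kind that shrinkage produces. It does assume that examples outside the support set can be deleted without effect, as they can in MaxEnDNet. A sparse approximate dual solution need not have this property.

Our main tool is an extension theorem that holds for every learning problem. A rule with $s$ support vectors that works on samples of size $3s$ already contains a rule for samples of all sizes, including samples that are only locally realizable. Such a rule gains nothing from the sample being small, whereas the sparsity of boosting depends on this.

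The paper is organized as follows. Section 2 fixes notation. Section 3 proves the extension theorem and its general consequences. Section 4 derives the conflict between the two kinds of sparsity. Section 5 presents the randomized learner, and Section 6 bounds its error. Section 7 discusses related work, and Section 8 concludes.

## 2 Preliminaries

An example is a pair $(\mathbf x^i,\mathbf y^i)$ whose output lies in a finite set $\mathcal Y$. A weight vector $\mathbf w\in\mathbb R^K$ predicts by maximizing $\mathbf w^\top\mathbf f(\mathbf x,\mathbf y)$ over $\mathbf y$. Each competitor $\mathbf y\ne\mathbf y^i$ has a loss $\Delta\ell_i(\mathbf y)>0$ and gives a *constraint vector*
$$
\mathbf a_i(\mathbf y)=\frac{\Delta\mathbf f_i(\mathbf y)}{\Delta\ell_i(\mathbf y)},\qquad \Delta\mathbf f_i(\mathbf y)=\mathbf f(\mathbf x^i,\mathbf y^i)-\mathbf f(\mathbf x^i,\mathbf y).
$$
We scale the features so that all constraint vectors lie in $[-1,1]^K$.

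We say that $\mathbf w$ *fits* an example if $\mathbf w^\top\mathbf a>0$ for each of its constraint vectors. A sample has *margin* $\gamma\in(0,1]$ if some $\mathbf w^\star$ with $\|\mathbf w^\star\|_1\le1$ satisfies $\mathbf w^{\star\top}\mathbf a\ge\gamma$ for all its constraint vectors. A vector is *$t$-sparse* if it has at most $t$ nonzero entries.

A binary example has a single constraint vector, and we identify it with that vector. Binary classification is the case of a Markov network with one binary node, so lower bounds for it apply to structured prediction.

A *sample* is a finite set of examples carrying distinct keys from $\mathbb N$. Keys allow repeated examples. They also cover learners that read an ordered list, since a sample can be sorted by key. We write $X-c$ for $X\setminus\{c\}$. Every family of admissible samples is closed under taking subsets, and $s$ always denotes a positive integer.

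## 3 Dual Sparse Learning Rules

In this section outputs may be arbitrary objects, and "fits" may be any relation between outputs and examples.

**Definition 1 (Dual Sparse Rule).** A *rule* assigns to each admissible sample $X$ a value $A(X)=(S(X),g(X))$, consisting of a support set $S(X)\subseteq X$ and an output $g(X)$. The rule is *$s$-dual sparse* if $|S(X)|\le s$ and
$$
A(X-c)=A(X)\qquad\text{for every }c\in X\setminus S(X). \tag{1}
$$
It is *sound* if $g(X)$ always fits every example in $X\setminus S(X)$.

Repeated use of (1) gives
$$
A(Y)=A(X)\qquad\text{whenever }S(X)\subseteq Y\subseteq X. \tag{2}
$$

Condition (1) is the stability condition of Bousquet et al. (2020). Soundness permits errors on support vectors, so soft margins are covered. Appendix A verifies (1) and soundness for the Gaussian and Laplace MaxEnDNets, with $S(X)$ taken from a sparsest optimal dual solution.

Another source of such rules is the *cutting-plane method*. It repeatedly selects the unfitted example with the smallest key and updates its output using only the examples selected so far. Deleting an example that is never selected leaves the run unchanged.

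### 3.1 Extension from Small Samples

The proof of the following theorem is short and underlies most of the paper, so we give it here in full.

**Theorem 2 (Extension).** *Let $A$ be an $s$-dual sparse rule on the admissible samples of size at most $3s$. Call a sample locally admissible if all its subsets of size at most $3s$ are admissible. Then $A$ has exactly one extension to an $s$-dual sparse rule on all locally admissible samples. The extension takes no new values, and it is sound if $A$ is sound. For every $s$, the statement fails with $3s-1$ in place of $3s$.*

**Proof.** We use induction on the sample size. Let $X$ be locally admissible with $n=|X|>3s$, and suppose that $A$ has been extended to all proper subsets of $X$.

Partition $X$ into classes $P_1,\dots,P_m$ according to the value of $A(X-c)$. Let $S_a$ be the support set in the value belonging to $P_a$. Since $S_a\subseteq X-c$ for every $c\in P_a$, we have $S_a\cap P_a=\emptyset$.

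We claim that, for $a\ne b$,
$$
P_b\subseteq S_a\quad\text{or}\quad P_a\subseteq S_b. \tag{3}
$$
Otherwise choose $c\in P_a\setminus S_b$ and $c'\in P_b\setminus S_a$. Then (1) gives $A(X-c)=A(X-c-c')=A(X-c')$, contradicting $a\neq b$.

Some class has more than $s$ elements. If none did, then (3) and the disjointness of the classes would give
$$
n^2=\sum_a|P_a|^2+2\sum_{a<b}|P_a||P_b|\le sn+2\sum_a|P_a||S_a|\le3sn,
$$
which is false.

Suppose then that $|P_1|>s$. No $S_b$ can contain $P_1$, so by (3) the set $S_1$ contains every other class. Hence $S_1=X\setminus P_1$. Define $A(X)$ to be the value belonging to $P_1$. Every $c\in X\setminus S_1$ lies in $P_1$, so (1) holds at $X$.

For uniqueness, (1) forces $A(X)$ to be the value of a class with at least $n-s>s$ elements. By (3) there is only one such class.

By (2), $A(X)=A(S(X))$, so no new value occurs. For $c\in X\setminus S(X)$ we also have $A(X)=A(S(X)\cup\{c\})$. This last sample has at most $s+1\le3s$ elements, and $c$ lies outside its support set. Soundness is therefore inherited.

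For the final claim, take disjoint sets $P_0,P_1,P_2$ of size $s$, indexed modulo 3. For a proper subset $X$ of their union, put

- $S(X)=\emptyset$ if $X$ contains none of the three sets;
- $S(X)=P_a$ if, of the three, $X$ contains only $P_a$, or only $P_a$ and $P_{a+1}$.

With a constant output, this rule satisfies (1). At the full union, each value arises from only $s$ single deletions, while an extension needs a value that arises from at least $2s$. ∎

**Corollary 3 (Local-to-Global Principle).** *Let $A$ be sound and $s$-dual sparse. Let $U$ be a finite set of examples such that every sample of at most $3s$ examples from $U$, with repetitions allowed, is admissible. Then the output of $A$ on one of these samples fits all of $U$.*

**Proof.** Apply the extension to a sample containing $s+1$ copies of each member of $U$. At least one copy of each member lies outside the support set. ∎

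### 3.2 Stable Compression

A *stable compression scheme* of size $s$ for a concept class is an $s$-dual sparse rule on realizable samples whose output labels the whole sample correctly. By (2), the output can be reconstructed from the support set.

**Corollary 4 (No Intermediate Sizes).** *Suppose a binary, multiclass or partial concept class has a stable compression scheme of size $s\le N/3$ on samples of size at most $N$. Then it has one of size $s$ on all finite samples, using no new outputs.*

**Proof.** Restrict the scheme to samples of size at most $3s$ and apply Theorem 2. The extended output fits $X\setminus S(X)$ by soundness. It fits $S(X)$ because it is the original output on that sample. ∎

Alon et al. (2021) construct a partial class of VC dimension 1 that has no compression scheme of bounded size. Pabbaraju (2024) constructs a multiclass class of DS dimension 1 with the same property. Their lower bounds are nearly logarithmic in $N$. By Corollary 4, every *stable* scheme for these learnable classes has size greater than $N/3$, for every $N$. For the partial class, ordinary compression of size $O(\log N)$ exists (Alon et al., 2021), so stability has an exponential cost.

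### 3.3 Optimality of Cutting Planes

Corollary 3 determines the cost of any restriction on the form of the output, up to a logarithmic factor.

Let $\mathcal Z$ be a finite set of examples. Let $\mathcal C$ be a finite class of at least two targets, and let $\mathcal H\supseteq\mathcal C$ be the class of permitted outputs. A set of examples is *realizable* if one target fits all of it.

Let $h$ be the least positive integer with the following property: if all subsets of $U\subseteq\mathcal Z$ of size at most $h$ are realizable, then a member of $\mathcal H$ fits $U$. This Helly-type number is the strong consistency dimension from the theory of equivalence queries (Balcázar et al., 2002).

**Theorem 5 (Characterization of Dual Sparsity).** *Let $s^\star$ be the least $s$ for which a sound $s$-dual sparse rule with outputs in $\mathcal H$ exists on realizable samples of size at most $N$. Then*
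$$
\tfrac13\min\{N,h\}\le s^\star\le\min\{N,\lceil h\ln|\mathcal C|\rceil\}.
$$

**Proof.** See Appendix B.1. ∎

The upper bound is the classical one and is attained by a cutting-plane method. The lower bound shows that no deterministic rule improves on this method by more than a factor $O(\log|\mathcal C|)$, even if it inspects the whole sample and knows $N$.

## 4 The Conflict between Primal and Dual Sparsity

We now take the outputs to be weight vectors in $\mathbb R^K$, and we write
$$
u=\lfloor(1-\gamma)K/2\rfloor .
$$

**Theorem 6 (Density on One Side).** *Let $A$ be a sound $s$-dual sparse rule on binary samples of size at most $N$ and margin $\gamma$, with $s\le N/3$. On one of these samples, the $u$ weights of largest absolute value carry less than half of the $L_1$-norm of the output. In particular, this output has at least $2u+1>(1-\gamma)K-1$ nonzero weights.*

**Proof.** Let $U_\gamma$ consist of the vectors in $\{-1,1\}^K$ with at most $u$ negative entries. Uniform weights have margin at least $1-2u/K\ge\gamma$ on $U_\gamma$. By Corollary 3, some output $\mathbf w$ fits all of $U_\gamma$.

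Let $T$ index the $u$ entries of $\mathbf w$ of largest absolute value. Put $a_k=-1$ if $k\in T$ and $w_k>0$, and put $a_k=1$ otherwise. Then $\mathbf a\in U_\gamma$, so
$$
0<\mathbf w^\top\mathbf a\le-\sum_{k\in T}|w_k|+\sum_{k\notin T}|w_k|. \tag{4}
$$
This is the first claim. No entry outside $T$ is larger in absolute value than an entry in $T$. Hence (4) requires more than $u$ nonzero entries outside $T$, and then all entries in $T$ are nonzero too. ∎

The theorem applies to shrinkage as well as to exact sparsity. Whatever its hyperparameters, a Laplace MaxEnDNet that always has at most $N/3$ support vectors sometimes spreads its weight over a constant fraction of all features, for fixed $\gamma<1$.

Sparse models are mainly of interest when few features are relevant. In that case there is a trade-off, and we can identify its exponent.

**Theorem 7 (Trade-off with Few Relevant Features).** *Let $r\ge1$ be an integer, and put*
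$$
j=\lfloor(1-\gamma)r\rfloor+1,\qquad\gamma_0=\gamma-1+j/r>0 .
$$
*Let $j\le t\le K$. Consider binary samples of size at most $N$ on which an $r$-sparse vector attains margin $\gamma$. Let $s^\star$ be the least $s$ for which these samples admit a sound $s$-dual sparse rule with $t$-sparse outputs. Then*
$$
\frac13\min\Big\{N,\binom rj^{-1}\Big(\frac Kt\Big)^j\Big\}\le s^\star\le\min\Big\{N,\Big(\frac{3jK}t\Big)^j\Big(1+\frac{2\ln2t}{\gamma_0^2}\Big)\Big\}.
$$
*The upper bound also holds for structured outputs, with a rule that fits the whole sample.*

**Proof.** See Appendix B.2. ∎

For $r=1$ and $\gamma=1$, a single feature classifies the data perfectly. Even then, every rule with $s\le N/3$ satisfies
$$
s\cdot t\ge K/3 .
$$
For general $r$, the upper bound comes from exhaustive search over groups of features. For fixed $r$ and $\gamma$, no deterministic rule saves more than a logarithmic factor over this search.

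Definition 1 asks that the support set itself survive deletions. The conflict persists when we ask this only of the predictor. With a large output space, it can involve every example in the sample.

**Theorem 8 (Weaker Notions of Support).** *Let $g$ map samples of size at most $N$ and margin $\gamma$ to weight vectors.*

*(a) Suppose the examples are binary. Suppose also that every sample $X$ has a subset $S$ of size at most $s$ such that $g(X)$ fits $X\setminus S$, and $g(Y)=g(X)$ whenever $S\subseteq Y\subseteq X$. If $s(s+3)\le N$, the conclusion of Theorem 6 holds for $g$.*

*(b) Let $N\ge2$ and $|\mathcal Y|\ge N^2+N$, with arbitrary feature values allowed. Suppose that $g(X)$ always fits $X$, is always $2u$-sparse, and depends only on the set of constraint vectors of $X$. Then there is a sample of $N$ examples on which deleting any one example changes the output.*

**Proof.** See Appendix B.3. ∎

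The dependence assumption in (b) holds for every learner that optimizes a fixed objective, convex or not, under hard margin constraints and with fixed tie-breaking.

## 5 Randomized Learning of a Doubly Sparse MaxEnDNet

We now regard the features as base models with a prior $p_0$, and learn a distribution over them. Write $z=(i,\mathbf y)$ for a constraint and $a_z(k)$ for the entries of its vector. Let $M$ be an upper bound on the number of constraints, such as $N|\mathcal Y|$. We assume that some distribution $p^\star$ satisfies
$$
KL(p^\star\|p_0)\le B,\qquad\sum_kp^\star(k)a_z(k)\ge\gamma\quad\text{for all }z. \tag{5}
$$
Every sample of margin $\gamma$ satisfies (5) with $B=\ln2K$, once we include both signs of each feature and take the uniform prior.

The algorithm keeps a list $Z$ of constraints and a list $J$ of features, both with repetitions. These define the weights
$$
W(k)=p_0(k)\exp\Big\{\eta\sum_{z\in Z}a_z(k)\Big\},\qquad
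W(z)=\exp\Big\{-\eta\sum_{k\in J}a_z(k)\Big\}. \tag{6}
$$
After normalization, $W(k)$ has the form of a MaxEnDNet posterior whose multipliers are supported on $Z$. The weights $W(z)$ favor constraints on which the sampled features have a small margin.

> **Algorithm 1: Sampled MaxEnDNet**
>
> **Input:** a nonempty sample, a prior $p_0$, bounds $B$ and $M$, and $\epsilon,\delta\in(0,1)$.
>
> **Parameters:** $\eta=\epsilon/20$, $\ \ell=\ln(4/\delta)$, $\ s_0=\lceil(B+\ell)/\eta^2\rceil$, $\ t_0=\lceil(\ln M+\ell)/\eta^2\rceil$, $\ T=s_0+t_0$.
>
> **Seed:** Toss $T$ independent coins with heads probability $s_0/T$, conditioned on obtaining at most $2s_0$ heads and between $t_0/2$ and $2t_0$ tails. For each step $\tau$, take independent $\mathrm{Exp}(1)$ variables $E_{\tau,i}$ for the keys and $E'_{\tau,k}$ for the features, and an independent uniform variable $R_\tau$.
>
> Start with empty lists $Z$ and $J$. **For** $\tau=1,\dots,T$:
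>
> - **Heads:** Choose the example $i$ that minimizes $E_{\tau,i}/\sum_{\mathbf y\ne\mathbf y^i}W(i,\mathbf y)$. Use $R_\tau$ to draw $\mathbf y\ne\mathbf y^i$ in proportion to $W(i,\mathbf y)$. Append $(i,\mathbf y)$ to $Z$.
> - **Tails:** Append to $J$ the feature $k$ that minimizes $E'_{\tau,k}/W(k)$.
>
> **Output:** the empirical distribution $\hat{\mathbf w}$ of $J$. The support set consists of the examples appearing in $Z$.

**Theorem 9 (Simultaneous Primal and Dual Sparsity).** *For every fixed seed and parameter setting, Algorithm 1 has at most $2s_0$ support vectors and at most $2t_0$ nonzero weights. Its run is unchanged if any examples outside the support set and any features of weight zero are deleted together. On every sample satisfying (5), with probability at least $1-\delta$,*
$$
\hat{\mathbf w}^\top\mathbf a_z\ge\gamma-\epsilon\qquad\text{for all }z .
$$

**Proof.** See Appendix B.4. ∎

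With $\epsilon=\gamma/2$ and constant $\delta$, the algorithm uses $O((B+1)/\gamma^2)$ support vectors and $O(\ln(N|\mathcal Y|)/\gamma^2)$ features. The first number does not depend on $N$ or $|\mathcal Y|$, and the second does not depend on $K$ or $B$. Given the seed, the entire run can be reproduced from these examples and features.

For chains and trees under Hamming loss, the weights $W(i,\mathbf y)$ factorize once the distance of $\mathbf y$ from $\mathbf y^i$ is fixed. Each step then takes polynomially many arithmetic operations, by sum-product with a distance counter.

For binary examples and fixed $\gamma<1$, both logarithms are necessary. About $\log_2(N/3s)$ random bits are necessary as well.

**Theorem 10 (Limits of Randomization).** *Consider a distribution over $s$-dual sparse rules with $t$-sparse outputs. Suppose that on each binary sample of size at most $N$ and margin $\gamma$, the output fits the sample with probability at least $1/2$.*

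*(a) Then $s=\Omega(\min\{N,\log K\})$ and $t>(1-\gamma)\min\{K,\lfloor\log_2N\rfloor\}-1$.*

*(b) If $t\le2u$, the distribution cannot be supported on $N/(3s)$ or fewer rules.*

**Proof.** See Appendix B.5. ∎

## 6 Generalization Bound

Invariance under deletion gives a leave-one-out bound, as it does for support vector machines.

Run Algorithm 1 with $\epsilon=\gamma/2$, $\delta=1/2$ and $M=(N+1)|\mathcal Y|$. If some training examples are not fitted, attach fresh exponential variables to the keys and select the unfitted example with the smallest one. Then restart with a fresh seed. The support set consists of all examples selected in all attempts.

**Corollary 11 (Error of the Sampled MaxEnDNet).** *Suppose that a fixed $p^\star$ satisfies (5) almost surely for examples drawn from $Q$. On $N$ independent examples, the restarted algorithm returns a predictor with $O(\ln(N|\mathcal Y|)/\gamma^2)$ features. Its expected error under $Q$ is $O((B+1)/(\gamma^2N))$.*

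**Proof.** Run the algorithm on $N+1$ examples. The expected number of attempts is at most 2, so the expected support size is at most $4s_0+2$.

The examples, together with their exponential variables, are exchangeable. The last example therefore belongs to the support set with probability at most $(4s_0+2)/(N+1)$. When it does not, the run on the first $N$ examples is identical, and its output fits the last example. ∎

This rate is already known for Winnow with an online-to-batch conversion. The corollary shows that it is retained under both kinds of sparsity. The PAC-Bayes bound of Zhu and Xing (2009) has a slower rate, but it covers all posteriors and non-separable data.

## 7 Related Work

Our question comes from Zhu and Xing (2009), who build on the maximum entropy discrimination framework of Jaakkola et al. (1999). Models that are sparse in both examples and features are also used for safe screening (Shibagaki et al., 2016). Our lower bounds concern the worst case and are compatible with the sparsity observed in such work.

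Steinwart (2003) and Hsu et al. (2021) show that support vector machines can have linearly many support vectors, because of noise and high dimension respectively. Those results concern particular algorithms. Xu et al. (2012) show that algorithms which discard redundant features cannot be uniformly stable. Uniform stability limits the size of the change caused by any one example, whereas dual sparsity limits the number of examples that cause any change.

Bousquet et al. (2020) analyze stable compression and relate proper learning to Helly-type numbers. Hanneke and Kontorovich (2021) use the weaker form of stability that appears in Theorem 8(a). The passage from mistake bounds to compression is due to Floyd and Warmuth (1995). The one-sided bounds in our table come from Winnow (Littlestone, 1988) and boosting (Freund and Schapire, 1997).

We are not aware of an earlier form of Theorem 2 for general $s$. For $s=1$ it is essentially the classical fact that consistent choices from pairs and triples define an order (Sen, 1971). Condition (1) is related to the axioms of violator spaces (Gärtner et al., 2008), and step (3) resembles the non-clashing condition of Kuzmin and Warmuth (2007).

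The proof of Theorem 8 extends a function by a majority vote among neighbors. Gopalan et al. (2016) use such votes to reconstruct a function already known to have low sensitivity everywhere. In our setting the global function must be shown to exist. A related square-root bound appears in pseudo-deterministic query complexity (Goldwasser et al., 2021).

Algorithm 1 adapts the randomized game solver of Grigoriadis and Khachiyan (1995), an approach developed for classification by Clarkson et al. (2012). Unequal sampling rates separate the two logarithms. Exponential races, a standard coupling device, make the run invariant under deletion on both sides. Randomized stable compression was introduced by da Cunha et al. (2025) to analyze a boosting algorithm. Theorem 6 shows that randomness is necessary for a sparse vote with small stable support.

## 8 Conclusions and Future Work

We have shown that a deterministic rule with $s$ support vectors is governed by its behavior on $3s$ examples. This rules out intermediate sizes for stable compression and makes cutting-plane methods nearly optimal for finite classes. It also forces every deterministic max-margin learner to be dense on one side in the worst case. A sampled MaxEnDNet avoids the barrier and is logarithmically sparse on both sides.

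Two quantitative questions remain open. For binary examples under the weaker notion of support in Theorem 8(a), we prove a bound of order $\sqrt N$ and do not know whether it can be made linear. The bounds in Theorem 7 also differ by a logarithmic factor.

## Appendix A. MaxEnDNet as a Dual Sparse Rule

With linear discriminants and nonnegative slacks of cost $C>0$, the MaxEnDNet dual maximizes
$$
\sum_{i,\mathbf y}\alpha_i(\mathbf y)\Delta\ell_i(\mathbf y)-\Lambda(\theta),\qquad\theta=\sum_{i,\mathbf y}\alpha_i(\mathbf y)\Delta\mathbf f_i(\mathbf y),
$$
subject to $\alpha\ge0$ and $\sum_{\mathbf y}\alpha_i(\mathbf y)\le C$ for each $i$. The sums run over $\mathbf y\ne\mathbf y^i$, and the predictor is $\mathbf w=\nabla\Lambda(\theta)$.

The Gaussian prior gives $\Lambda(\theta)=\|\theta\|_2^2/2$. The Laplace prior gives $\Lambda(\theta)=-\sum_k\ln(1-\theta_k^2/\lambda)$. The $L_1$-regularized max-margin Markov network has the same form once an arbitrarily small quadratic term is added to break ties, with $\Lambda$ the conjugate of the regularizer.

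In each case the maximizers form a nonempty compact convex set. Let $S$ be a smallest set of examples that supports a maximizer, breaking ties lexicographically by key. Let $\alpha$ be the maximizer of least Euclidean norm supported on $S$.

Deleting an example $i\notin S$ restricts the dual to $\alpha_i=0$. The new maximizers are the old maximizers that vanish at $i$. The same $S$, $\alpha$ and $\mathbf w$ are therefore selected, which proves (1).

For $i\notin S$, each $\alpha_i(\mathbf y)$ can feasibly be increased. Optimality then gives $\mathbf w^\top\Delta\mathbf f_i(\mathbf y)\ge\Delta\ell_i(\mathbf y)>0$, which proves soundness.

## Appendix B. Proofs of Theorems

### B.1 Proof of Theorem 5

Suppose that a sound $s$-dual sparse rule exists and that $3s\le N$. By Corollary 3, a member of $\mathcal H$ fits every $U$ whose subsets of size at most $3s$ are all realizable. Hence $h\le3s$, which proves the lower bound.

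The upper bound $N$ follows by taking $S(X)=X$ and returning a target that fits $X$.

For the other upper bound, let $V$ be the set of targets that fit all examples selected so far. Let $U_V$ consist of the examples fitted by more than $(1-1/h)|V|$ members of $V$. By a union bound, any $h$ or fewer examples in $U_V$ are fitted by a common member of $V$. We can therefore fix an output $g_V\in\mathcal H$ that fits $U_V$.

Run the cutting-plane method with these outputs. Each selected example lies outside $U_V$, so it multiplies $|V|$ by at most $1-1/h$. On a realizable sample $V$ never becomes empty. At most $h\ln|\mathcal C|$ examples are therefore selected. ∎

### B.2 Proof of Theorem 7

**Lower bound.** Let $U$ consist of the vectors in $\{0,1\}^K$ with exactly $t$ zeros. No $t$-sparse vector fits all of $U$, because some member of $U$ vanishes on its support.

Draw $r$ features independently and uniformly, and let $\mathbf w^\star$ be their empirical distribution. For $\mathbf a\in U$, the inequality $\mathbf w^{\star\top}\mathbf a<\gamma$ holds exactly when at least $j$ of the draws fall on zeros of $\mathbf a$. This has probability at most $\binom rj(t/K)^j$.

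Suppose that $3s\le N$ and $3s\binom rj(t/K)^j<1$. By a union bound, every sample of at most $3s$ examples from $U$ is admissible. Corollary 3 then gives a $t$-sparse output that fits $U$, a contradiction.

**Upper bound.** Keep the $j$ entries of largest absolute value in an $r$-sparse vector attaining the margin. The discarded entries have $L_1$-norm at most $1-j/r$, so the truncated vector has margin at least $\gamma_0$. In particular a $t$-sparse vector fits the sample, and taking $S(X)=X$ gives the bound $N$.

Partition the features into blocks of size at most $b=\lfloor t/j\rfloor$. Since $b\ge t/(2j)$, it suffices to use $\lceil K/b\rceil\le3jK/t$ blocks. Each union of $j$ blocks has at most $t$ features, and one such union contains the support of the truncated vector.

On a given union, run normalized Winnow as a cutting-plane method. Start from the uniform distribution on its signed features. Given a constraint with $\mathbf w^\top\mathbf a\le0$, multiply the weight of the signed feature $\pm k$ by $e^{\pm\gamma_0a_k}$. Within an example, take violated constraints in a fixed order.

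By Hoeffding's lemma, each update increases the logarithm of the total weight by at most $\gamma_0^2/2$. If margin $\gamma_0$ is attainable on the union, this logarithm is at least $m\gamma_0^2-\ln2t$ after $m$ updates. Hence
$$
m\le m_0:=\lfloor2\gamma_0^{-2}\ln2t\rfloor .
$$

Try the unions in a fixed order. Abandon a union at its $(m_0+1)$-st violation, and stop when all examples are fitted. This is a cutting-plane method that selects at most $(3jK/t)^j(m_0+1)$ examples. ∎

### B.3 Proof of Theorem 8

Call $Z\subseteq X$ *sensitive* for $X$ if $g(X\setminus Z)\ne g(X)$. Call an element sensitive if its singleton is.

**Lemma 12.** *Let $U$ be finite, let $0\le e\le s$, and let $g$ be defined on the subsets of $U$ of size at most $s(s+3)$. Suppose that for each such subset $X$:*

*(i) $X$ has at most $s$ pairwise disjoint sensitive subsets;*

*(ii) $g(X)$ fits all but at most $e$ elements of $X$.*

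*Then some value of $g$ fits all but at most $e$ elements of $U$.*

**Proof.** We extend $g$ to all subsets of $U$, preserving (i) and (ii) and introducing no new values. Let $n=|X|>s(s+3)$, and suppose that all proper subsets of $X$ have been handled.

Join $c,c'\in X$ by an edge if $c'$ is sensitive for $X-c$, or $c$ is sensitive for $X-c'$. By (i) there are at most $sn$ edges, so some $c_0$ has degree at most $2s$. If $c\neq c_0$ is not adjacent to $c_0$, then
$$
g(X-c)=g(X-c-c_0)=g(X-c_0).
$$
Define $g(X)=g(X-c_0)$. At most $2s$ elements are then sensitive for $X$.

To verify (i), suppose that $Z_0,\dots,Z_s$ are disjoint sensitive subsets of $X$. Each $X\setminus Z_a$ is a proper subset of $X$, so it has at most $s$ sensitive elements. Since $n>2s+s(s+1)$, some $c\in X$ is sensitive neither for $X$ nor for any $X\setminus Z_a$. For each $a$, whether or not $c\in Z_a$,
$$
g\big((X-c)\setminus Z_a\big)=g(X\setminus Z_a)\ne g(X)=g(X-c).
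$$
The sets $Z_a-c$ are thus $s+1$ disjoint sensitive subsets of $X-c$, a contradiction.

To verify (ii), suppose that $g(X)$ fails on $e+1$ elements. Since $n>3s+1$, some $c$ outside these elements is not sensitive for $X$. Then $g(X-c)$ violates (ii). ∎

**Part (a).** Let $U$ contain $s+1$ keyed copies of each member of $U_\gamma$. Every sensitive subset of a sample meets its set $S$, so the lemma applies with $e=s$. The resulting output fits a copy of every member of $U_\gamma$, and (4) completes the proof.

**Part (b).** Put $s=N-1$, so that $s(s+3)=N^2+N-2<|\mathcal Y|$. Every nonempty subset of $U_\gamma$ of at most this size is the constraint set of a single example, with constraints repeated as needed. Together with the empty sample, this defines $g$ on all subsets of $U_\gamma$ of size at most $s(s+3)$. Condition (ii) holds with $e=0$.

By (4), no $2u$-sparse vector fits $U_\gamma$. Hence (i) fails, and some such subset $X$ has $N$ disjoint sensitive subsets $Z_1,\dots,Z_N$.

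Let $X_0=X\setminus\bigcup_iZ_i$, and give example $i$ the constraint set $X_0\cup Z_i$. The resulting sample has margin $\gamma$ and constraint set $X$. Since $N\ge2$, deleting example $i$ leaves exactly the constraints $X\setminus Z_i$. This changes the output. ∎

### B.4 Proof of Theorem 9

The size bounds follow from the conditioning on the coins.

By (6), the weight of a feature depends only on that feature and the constraints already selected. The weight of a constraint depends only on that constraint and the features already selected. Deleting items that are never selected therefore leaves each successive minimizer unchanged, with ties broken by key or index. This proves the invariance.

For the margin, we first analyze independent coins without the conditioning. The minimizer of independent $\mathrm{Exp}(1)$ variables divided by weights is distributed in proportion to those weights. Thus features are drawn from $p(k)\propto W(k)$, and constraints from $q(z)\propto W(z)$.

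Put $b_z(k)=a_z(k)-\gamma$, so that $|b_z(k)|\le2$. Let $M'\le M$ be the number of constraints, and define
$$
\Phi=\sum_kp_0(k)\exp\Big\{\eta\sum_{z\in Z}b_z(k)\Big\},\qquad
\Psi=\frac1{M'}\sum_z\exp\Big\{-\eta\sum_{k\in J}b_z(k)\Big\}.
$$
Both equal 1 initially. Let $v_\tau=\sum_{z,k}q(z)p(k)b_z(k)$, evaluated just before step $\tau$.

We use $e^x\le1+x+x^2$ for $|x|\le1$. On heads, $\Psi$ is unchanged and $\Phi$ is multiplied by $\sum_kp(k)e^{\eta b_z(k)}$, where $z\sim q$. This factor has mean at most $1+\eta v_\tau+4\eta^2$. On tails, $\Phi$ is unchanged and $\Psi$ is multiplied by a factor with mean at most $1-\eta v_\tau+4\eta^2$. Conditionally on the past,
$$
\mathbb E\,\Phi_\tau\le\Phi_{\tau-1}\exp\Big\{\frac{s_0}T(\eta v_\tau+4\eta^2)\Big\},\qquad
\mathbb E\,\Psi_\tau\le\Psi_{\tau-1}\exp\Big\{\frac{t_0}T(-\eta v_\tau+4\eta^2)\Big\}.
$$

Dividing each potential by its accumulated exponential factors gives a nonnegative supermartingale. Let $\bar v=T^{-1}\sum_\tau v_\tau$. By Markov's inequality, except with probability $2e^{-\ell}$,
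$$
\ln\Phi_T\le s_0(\eta\bar v+4\eta^2)+\ell,\qquad
\ln\Psi_T\le t_0(-\eta\bar v+4\eta^2)+\ell. \tag{7}
$$

The number of heads has variance at most $\min\{s_0,t_0\}$. By Chebyshev's inequality, the conditioning event fails with probability at most $1/s_0+4/t_0<1/2$. Under the conditioning, (7) therefore fails with probability at most $4e^{-\ell}=\delta$.

Jensen's inequality and (5) give
$$
\ln\Phi_T\ge\eta\sum_{z\in Z}\sum_kp^\star(k)b_z(k)-KL(p^\star\|p_0)\ge-B .
$$
Let $\hat\gamma=\min_z\hat{\mathbf w}^\top\mathbf a_z$. Keeping only the largest term of $\Psi_T$ gives
$$
\ln\Psi_T\ge\eta|J|(\gamma-\hat\gamma)-\ln M .
$$

Divide the two inequalities in (7) by $s_0$ and $t_0$ respectively, and add them. The terms in $\bar v$ cancel, leaving
$$
\eta\frac{|J|}{t_0}(\gamma-\hat\gamma)\le8\eta^2+\frac{B+\ell}{s_0}+\frac{\ln M+\ell}{t_0}\le10\eta^2 .
$$
Since $|J|\ge t_0/2$, we obtain $\gamma-\hat\gamma\le20\eta=\epsilon$. ∎

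### B.5 Proof of Theorem 10

**Part (a).** Form $U_\gamma$ on $K'=\min\{K,\lfloor\log_2N\rfloor\}$ features, and set all other features to zero. If $K'\ge1$, this is an admissible sample of at most $N$ examples. By (4), a vector that fits it has more than $(1-\gamma)K'-1$ nonzero entries. For $K'=0$ the claim is trivial.

Next let $d=\min\{N,\lfloor\log_2K\rfloor\}$. Index $2^d$ features by $\sigma\in\{-1,1\}^d$, and set the others to zero. For $\rho\in\{-1,1\}^d$, form the sample whose $i$-th example has key $i$ and entries $\rho_i\sigma_i$.

Each of these $2^d$ samples has margin 1. No vector fits two of them, since any two contain a pair of opposite constraint vectors. By averaging, some fixed rule fits at least half of the samples. By (2), its output is determined by its support set, so for $s\le d$,
$$
2^{d-1}\le\sum_{m\le s}\binom dm2^m\le(2ed/s)^s .
$$
Hence $s=\Omega(d)$.

**Part (b).** Suppose there are $R$ rules with $3Rs\le N$. Combine them into one rule whose support set is the union of their support sets, and whose output is the list of their values. This rule is $Rs$-dual sparse.

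Use Theorem 2 to extend it to a sample $X$ containing $Rs+1$ copies of each member of $U_\gamma$. Each of the $R$ weight vectors listed at $X$ is $2u$-sparse. By (4), each fails to fit some example of $X\setminus S(X)$.

Add one such example for each rule to $S(X)$. The resulting sample has at most $Rs+R\le3Rs$ elements, so it is admissible. By (2), the original rules return the same $R$ vectors on it. None of them fits this sample, a contradiction. ∎

## References

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.

J. L. Balcázar, J. Castro, D. Guijarro, and H. U. Simon. The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science*, 2002.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

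K. L. Clarkson, E. Hazan, and D. P. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 2012.

A. da Cunha, K. G. Larsen, and M. Ritzert. Boosting, voting classifiers and randomized sample compression schemes. *ALT*, 2025.

S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 1995.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

B. Gärtner, J. Matoušek, L. Rüst, and P. Škovroň. Violator spaces: Structure and algorithms. *Discrete Applied Mathematics*, 2008.

S. Goldwasser, R. Impagliazzo, T. Pitassi, and R. Santhanam. On the pseudo-deterministic query complexity of NP search problems. *CCC*, 2021.

P. Gopalan, N. Nisan, R. A. Servedio, K. Talwar, and A. Wigderson. Smooth Boolean functions are easy: Efficient algorithms for low-sensitivity functions. *ITCS*, 2016.

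M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.

S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. *ALT*, 2021.

D. Hsu, V. Muthukumar, and J. Xu. On the proliferation of support vectors in high dimensions. *AISTATS*, 2021.

T. Jaakkola, M. Meila, and T. Jebara. Maximum entropy discrimination. *NIPS*, 1999.

D. Kuzmin and M. Warmuth. Unlabeled compression schemes for maximum classes. *JMLR*, 2007.

R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

C. Pabbaraju. Multiclass learnability does not imply sample compression. *ALT*, 2024.

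A. K. Sen. Choice functions and revealed preference. *Review of Economic Studies*, 1971.

A. Shibagaki, M. Karasuyama, K. Hatano, and I. Takeuchi. Simultaneous safe screening of features and samples in doubly sparse modeling. *ICML*, 2016.

I. Steinwart. Sparseness of support vector machines. *JMLR*, 2003.

B. Taskar, C. Guestrin, and D. Koller. Max-margin Markov networks. *NIPS*, 2003.

I. Tsochantaridis, T. Hofmann, T. Joachims, and Y. Altun. Support vector machine learning for interdependent and structured output spaces. *ICML*, 2004.

H. Xu, C. Caramanis, and S. Mannor. Sparse algorithms are not stable: A no-free-lunch theorem. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2012.

J. Zhu and E. P. Xing. Maximum entropy discrimination Markov networks. arXiv:0901.2730, 2009.
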